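# Pooled Hinge Losses and the Limits of Reinforced Multicategory Support Vector Machines

Claude

*Autonomous unpublished manuscript*

The reinforced multicategory support vector machine of Liu and Yuan mixes two hinge losses for $k\ge3$ classes. It is Fisher consistent exactly when its Lee–Lin–Wahba component has weight at least $1/2$. We determine how far this can be improved among label-symmetric finite sums of hinge functions. Fisher consistency forces a sequence of inequalities on every such loss. A new loss, which pools the wrong classes in groups of all sizes, meets all of them with equality. It lowers the weight $1/2$ to the optimal $1/(k-1)$, and its Euclidean Lipschitz constant is at most $\pi/2$ instead of order $\sqrt k$. We then study population linear classifiers in a Gaussian example with noise level $\sigma$. The consistent reinforced machines degenerate to a constant rule once $\sigma$ exceeds order $1/k$. Among label-symmetric, Fisher consistent sums of hinges that share their population minimizer, the best possible threshold is of order $k^{-1/3}(\log k)^{-1/6}$. We prove this limit and construct a loss that attains it.

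**Key Words:** Fisher consistency; Kac's identity; Lower bound; Multicategory classification; SVM.

## 1. INTRODUCTION

The binary support vector machine (SVM) has two attractive features. Its loss is a hinge function, so training reduces to a quadratic program with box constraints. The population minimizer of that loss is the Bayes rule itself, so no class probability has to be estimated (Lin 2004). Keeping both features with $k\ge3$ classes is difficult. The losses of Weston and Watkins (1999) and Crammer and Singer (2001) are not Fisher consistent, whereas the loss of Lee, Lin, and Wahba (2004), abbreviated LLW, is (Liu 2007).

Liu and Yuan (2011) showed that up to half of the LLW loss can be replaced by a hinge on the score of the true class without losing consistency. Their reinforced multicategory SVM (RMSVM) was markedly more accurate than the LLW machine in a three-class Gaussian example with linear learning. The same limit $1/2$ appears in the angle-based version of Zhang et al. (2016). Doğan, Glasmachers, and Igel (2016) placed the RMSVM and its relatives in a common framework, and observed that machines of this type can fail on simple linear problems.

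Other consistent piecewise linear losses have since been built from maxima of many affine functions (Fathony et al. 2016; Duchi, Khosravi, and Ruan 2018; Nowak-Vila, Rudi, and Bach 2022; Tan and Zhang 2022). These give up the form of a sum of hinges. To our knowledge, the quantitative limits of that form have not been determined.

In this article we determine such limits for losses that treat the labels symmetrically. We show that the condition of Liu and Yuan is one member of a sequence of inequalities that every consistent sum of hinges must satisfy. A single loss attains all of them. For $k=3$ it is the loss that Liu and Yuan recommend, and for larger $k$ it improves on theirs. We also consider a many-class variant of their Gaussian example. There we find, up to constant factors, the largest noise level that linear learning can tolerate with any consistent symmetric sum of hinges sharing the population minimizer of the RMSVM.

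Section 2 introduces the new losses and studies Fisher consistency. Section 3 gives an algorithm and a finite-sample bound. Section 4 treats the Gaussian example, and Section 5 discusses the scope of the results. All theorems are proved in the Appendix.

## 2. METHODOLOGY

### 2.1 POOLED HINGE LOSSES

Let $k\ge3$ and $m=k-1$. A score vector $\mathbf f\in\mathbb R^k$ satisfies $\sum_jf_j=0$ and predicts $\operatorname{argmax}_jf_j$, with ties broken by a fixed rule. The reinforced hinge loss is

$$W_\gamma(\mathbf f,y)=\gamma[m-f_y]_++(1-\gamma)\sum_{j\ne y}[1+f_j]_+,\qquad 0\le\gamma\le1. \tag{2.1}$$

We call $V$ a *hinge loss* if each $V(\cdot,y)$ is a finite sum of positive parts of affine functions. We call it *symmetric* if it is unchanged when the same permutation is applied to the coordinates of $\mathbf f$ and to the label.

For a nonempty set $T$ of classes, let $\bar f_T$ be the mean of the scores in $T$. Let $\operatorname{Ave}_t$ denote the average over all sets $T$ of $t$ classes other than $y$. For nonnegative weights $\boldsymbol\theta=(\theta_1,\dots,\theta_m)$ with sum one, define the *pooled hinge loss*

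$$V_{\boldsymbol\theta}(\mathbf f,y)=m\sum_{t=1}^m\theta_t\operatorname{Ave}_t[1+\bar f_T]_+. \tag{2.2}$$

The term $t=1$ is the LLW loss, and the term $t=m$ is $[m-f_y]_+$. Thus (2.1) uses only the two extreme pool sizes, with $\theta_1=1-\gamma$ and $\theta_m=\gamma$. Since $[x]_+=x+[-x]_+$, we can also write

$$V_{\boldsymbol\theta}(\mathbf f,y)=m-f_y+m\sum_{t=1}^m\theta_t\operatorname{Ave}_t[-1-\bar f_T]_+. \tag{2.3}$$

We take (2.3) as the definition whenever $\theta_t\ge0$ and $\sum_t\theta_t\ge1$. This is still a hinge loss, because it is a loss of the form (2.2) plus further hinge terms.

### 2.2 FISHER CONSISTENCY

For a vector $P$ of class probabilities, the conditional risk is $R_P(\mathbf f)=\sum_yP_yV(\mathbf f,y)$. The loss is *Fisher consistent* if, whenever $P_j$ is the unique largest probability, $f_j$ is the unique largest score of every minimizer of $R_P$.

The *code* $\mathbf c_j$ of class $j$ has $j$th entry $m$ and all other entries $-1$. We call a loss *direct* if it is Fisher consistent and $\mathbf c_j$ minimizes $R_P$ whenever $P_j=\max_iP_i$. The losses $W_\gamma$ with $\gamma\le1/2$ are direct. In the terminology of Finocchiaro, Frongillo, and Waggoner (2019), a direct loss embeds the 0–1 loss at the class codes, up to scale and an additive constant.

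For $s=1,\dots,m$, put

$$A_s(\boldsymbol\theta)=\sum_{t=1}^m\theta_t\binom{m-t}{s-1}\Big/\binom{m-1}{s-1}.$$

**Theorem 1.** *The pooled hinge loss (2.3) is Fisher consistent if and only if*

$$A_s(\boldsymbol\theta)\ge 1/s,\qquad s=1,\dots,m. \tag{2.4}$$

*In that case it is direct, and $\min R_P=k(1-\max_jP_j)$.*

For $W_\gamma$ we have $A_1=1$ and $A_s=1-\gamma$ for $s\ge2$. The condition $\gamma\le1/2$ of Liu and Yuan (2011) is therefore the case $s=2$ of (2.4), and their losses leave slack in every later inequality. The next theorem shows that the same inequalities govern all symmetric hinge losses, whatever their coefficients and intercepts.

**Theorem 2.** *Let $V$ be a symmetric, Fisher consistent hinge loss. Then $V(\mathbf f,y)=V(\mathbf 0,y)-\eta f_y$ near $\mathbf f=\mathbf 0$, for some $\eta>0$. Fix $y$, and use the sum-to-zero constraint to write*

$$V(\mathbf f,y)=\sum_l\Big[b_l+\sum_ja_{lj}f_j\Big]_+\quad\text{with all }a_{ly}=0. \tag{2.5}$$

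*For every set $S\ni y$ of $s\le m$ classes,*

$$\frac1{k-s}\sum_{l:\ a_{li}=0\text{ for all }i\in S}\ \Big|\sum_ja_{lj}\Big|\ \ge\ \frac\eta s. \tag{2.6}$$

All losses (2.1) and (2.3) have $\eta=1$. With this normalization, the case $s=m$ says that for each $j\ne y$, the hinges involving $f_j$ alone have total weight at least $1/(k-1)$. So terms of LLW type can never be removed entirely.

### 2.3 THE FULLY REINFORCED LOSS

The equations $A_s=1/s$ form a triangular system. Since $\sum_t\binom{m-t}{s-1}=\binom ms$, their unique solution is $\theta_t=1/m$ for all $t$. We call the resulting loss *fully reinforced*:

$$V_*(\mathbf f,y)=\sum_{t=1}^{k-1}\operatorname{Ave}_t[1+\bar f_T]_+. \tag{2.7}$$

It is direct, it attains (2.6) for every $S$, and its LLW weight is $1/(k-1)$. When $k=3$ it equals $W_{1/2}$.

**Theorem 3.** *(i) If $J_1,\dots,J_m$ is a uniformly random ordering of the classes other than $y$, then*

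$$V_*(\mathbf f,y)=E\max_{0\le t\le m}\sum_{i=1}^t(1+f_{J_i}).$$

*(ii) For every $\gamma\le1/2$, $V_*\le W_\gamma$ pointwise.*

*(iii) On the sum-to-zero space with the Euclidean norm, $V_*(\cdot,y)$ has Lipschitz constant at most $\pi/2$. For $\gamma\le1/2$, the Lipschitz constant of $W_\gamma(\cdot,y)$ is at least $\sqrt{k-2}/4$.*

## 3. COMPUTATIONAL ALGORITHM

The loss (2.7) has $2^m-1$ terms, but $k$ sampled terms per observation are enough. Let $(\mathbf x_i,y_i)$, $i=1,\dots,n$, be iid, and put $\zeta=\sum_{t=1}^mt^{-1/2}\le2\sqrt m$. For each $i$, draw sets $T_{i1},\dots,T_{ik}$ independently as follows. Choose the size $t$ with probability $t^{-1/2}/\zeta$, and then choose $t$ classes other than $y_i$ uniformly. Write $t_{il}=|T_{il}|$ and $\mathbf h_{il}=t_{il}^{-1/2}\{\mathbf 1_{T_{il}}-(t_{il}/k)\mathbf 1\}$, where $\mathbf 1_T$ is the indicator vector of $T$. Then $\|\mathbf h_{il}\|\le1$, and

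$$L_i(\mathbf f)=\frac\zeta k\sum_{l=1}^k\big[\sqrt{t_{il}}+\mathbf h_{il}^T\mathbf f\big]_+$$

has expectation $V_*(\mathbf f,y_i)$ over the sets.

Let $K$ be a measurable kernel with $K(\mathbf x,\mathbf x)\le\kappa^2$ and a separable reproducing kernel Hilbert space. Let $\mathcal H$ consist of the $k$-tuples from this space that sum to zero, with $\|\mathbf f\|_{\mathcal H}^2=\sum_j\|f_j\|_K^2$. In this section there is no separate intercept, although a constant may be added to $K$. For $\lambda>0$, define

$$\hat{\mathbf f}=\operatorname*{argmin}_{\mathbf f\in\mathcal H}\ \frac\lambda2\|\mathbf f\|_{\mathcal H}^2+\frac1n\sum_{i=1}^nL_i(\mathbf f(\mathbf x_i)).$$

Writing each hinge as a maximum over a multiplier and minimizing over $\mathbf f$ gives the following procedure.

*Step 1:* Draw the sets $T_{il}$.

*Step 2:* Subject to $0\le\alpha_{il}\le\zeta/k$, minimize

$$\frac12\sum_{i,l,i',l'}\alpha_{il}\alpha_{i'l'}\,\mathbf h_{il}^T\mathbf h_{i'l'}K(\mathbf x_i,\mathbf x_{i'})-n\lambda\sum_{i,l}\alpha_{il}\sqrt{t_{il}}.$$

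*Step 3:* Return $\hat{\mathbf f}(\mathbf x)=-(n\lambda)^{-1}\sum_{i,l}\alpha_{il}\mathbf h_{il}K(\mathbf x_i,\mathbf x)$.

The quadratic program has $nk$ variables, the same number as that of the RMSVM. Let $\operatorname{Err}(\mathbf f)$ be the misclassification rate and $\operatorname{Err}^*$ the Bayes error.

**Theorem 4.** *For every distribution, every $\lambda>0$, and every $\gamma\le1/2$,*

$$E\operatorname{Err}(\hat{\mathbf f})-\operatorname{Err}^*\le\inf_{\mathbf f\in\mathcal H}\Big\{EW_\gamma(\mathbf f(\mathbf X),Y)-k\operatorname{Err}^*+\frac\lambda2\|\mathbf f\|_{\mathcal H}^2\Big\}+\frac{7\kappa^2}{n\lambda}.$$

*The bound also holds with $V_*$ in place of $W_\gamma$.*

The infimum is the regularized approximation error of the RMSVM, and the last term does not depend on $k$. For the RMSVM itself, the same argument gives the squared Lipschitz constant, of order $k$, in place of 7. This compares only upper bounds. The next section separates the losses in actual classification error.

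## 4. A GAUSSIAN EXAMPLE

Liu and Yuan (2011, sec. 4.1.1) placed three Gaussian classes at the vertices of an equilateral triangle. We place $m$ classes at the vertices of a regular simplex and one background class at its center. Fix $\epsilon\in(0,1/4)$, and let $\mathbf e_j$ denote the $j$th unit vector. For $\mathbf X\in\mathbb R^m$, let

$$\begin{aligned}P(Y=j)&=(1-\epsilon)/m,&\mathbf X\mid Y=j&\sim N(\mathbf e_j,\sigma^2\mathbf I),\quad j\le m,\\ P(Y=k)&=\epsilon,&\mathbf X\mid Y=k&\sim N(\mathbf 1/m,\sigma^2\mathbf I).\end{aligned} \tag{4.1}$$

The Bayes rule is linear, and a union bound shows that its error tends to zero if $\sigma\sqrt{\log k}\to0$. We consider functions $f_j(\mathbf x)=b_j+\mathbf w_j^T\mathbf x$ that sum to zero, and the population problem

$$\min_{\mathbf f}\ EV(\mathbf f(\mathbf X),Y)+\frac\lambda2\sum_j\|\mathbf w_j\|^2. \tag{4.2}$$

We say that $V$ *collapses* if, for every $\lambda>0$, every solution assigns all inputs to class $k$. The error is then $1-\epsilon$, however $\lambda$ is tuned. We say that $V$ *succeeds* if, for all sufficiently small $\lambda>0$, every solution has error at most $3\epsilon$.

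The optimal rate needs one more pooled loss. With $r=\lceil(k/\log k)^{1/3}\rceil$, define

$$V_\dagger(\mathbf f,y)=m-f_y+2\sum_{t=1}^{\lceil m/r\rceil}\operatorname{Ave}_t[-1-\bar f_T]_++\sum_{S\ni y,\ |S|\le r}\Big[\sum_{j\in S}(1+f_j)-k\Big]_+. \tag{4.3}$$

The last sum corresponds to the very large pools $T=S^c$. These secure (2.4) for $s\le r$, and the small pools secure it for $s>r$.

**Theorem 5.** *In model (4.1) there are positive constants $c_0,C_0,k_0$, depending only on $\epsilon$, such that the following holds for $k\ge k_0$ and each row of Table 1.*

*(i) If $\sigma\ge C_0\sigma_k$, every loss in the class collapses.*

*(ii) The loss in the last column belongs to the class, and it succeeds if $\sigma\le c_0\sigma_k$.*

Table 1. Noise thresholds for problem (4.2).

| Class of losses | Threshold $\sigma_k$ | Attained by |
|---|---|---|
| $W_\gamma$ with $\gamma\le1/2$ | $k^{-1}$ | each such $W_\gamma$ |
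| Fisher consistent pooled losses with $\sum_t\theta_t=1$ | $k^{-1/2}$ | $V_*$ |
| All symmetric direct hinge losses | $k^{-1/3}(\log k)^{-1/6}$ | $V_\dagger$ |

For instance, take $\epsilon=0.01$, $\sigma=k^{-3/4}$, and $k$ large. Every consistent RMSVM then has error 99%, while the fully reinforced machine with small $\lambda$ has error at most 3%. The last row places no restriction on the number of hinges or on the size of their coefficients.

## 5. DISCUSSION

The limit $1/2$ of Liu and Yuan comes from using only two pool sizes. With all sizes available, their recommended loss extends naturally to equal weights on the sizes, and Theorem 2 shows that the LLW weight cannot be lowered further.

Theorem 5 also separates sums of hinges from general piecewise linear losses. In the coordinates $\mathbf q=(\mathbf 1+\mathbf f)/k$, the loss of Fathony et al. (2016) and Duchi, Khosravi, and Ruan (2018) is proportional to

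$$\max_{S\ne\emptyset}\frac{\sum_{j\in S}q_j+|S|-1}{|S|}-q_y.$$

This equals $1-q_y$ on the probability simplex, is 2-Lipschitz in the maximum norm, and is at least $1/2$ at any misclassified point. The comparison function in the proof of Theorem 5(ii), with $\delta=0$, therefore shows that it succeeds for $\sigma$ up to order $(\log k)^{-1/2}$. The polynomial barrier in Table 1 is thus a cost of the additive form.

Theorem 5 concerns population linear classifiers in one model, and it makes no claim about asymmetric losses or losses that are not direct. The loss $V_\dagger$ has superpolynomially many terms and serves to show that the bound is sharp. We have not studied numerical performance. It would be interesting to know whether the threshold of $V_\dagger$ can be reached by sampling few hinges per observation, as in Section 3.

## APPENDIX: PROOFS OF THE THEORETICAL RESULTS

We prove Theorem 2 first, allowing $P$ to be any nonzero vector of nonnegative weights. We use a standard fact about polyhedral losses (Finocchiaro, Frongillo, and Waggoner 2019): some finite set $F$ contains a minimizer of every $R_P$. To see this, consider the vectors $\mathbf z$ for which some $\mathbf f$ satisfies $z_y\ge V(\mathbf f,y)$ for all $y$. They form a polyhedron in the nonnegative orthant, so $P^T\mathbf z$ is minimized at a vertex. Choose one $\mathbf f$ for each vertex.

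**Lemma A.1.** *Let $V$ be as in Theorem 2, and let $y\in S$ with $2\le|S|\le k$. Let $P$ equal 1 on $S$ and $\tau\in[0,1)$ elsewhere, and let $G$ be the group of permutations preserving $S$. Suppose that $\mathbf f^\circ$ is the only $G$-invariant minimizer of $R_P$. If an affine function $\ell(\mathbf f)=b_l+\sum_ja_{lj}f_j$ in (2.5) vanishes at $\mathbf f^\circ$, then $a_{li}=0$ for all $i\in S$.*

**Proof:** The set $M$ of minimizers is convex and $G$-invariant. On $M$, the risk is a constant sum of convex functions, one of which is $[\ell]_+$. Hence $[\ell]_+$ is affine on $M$, and $\ell$ does not take both signs there. The average of the $G$-orbit of any $\mathbf f\in M$ is $\mathbf f^\circ$, so $\ell$ vanishes on $M$.

Suppose that $a_{li}\ne0$ for some $i\in S$. Since $a_{ly}=0$, exchanging coordinates $i$ and $y$ shows that $f_i=f_y$ on $M$. Some $\mathbf f\in F$ minimizes $R_{P+\delta\mathbf e_y}$ along a sequence $\delta\downarrow0$, and passing to the limit gives $\mathbf f\in M$. Then $f_i=f_y$, although $y$ is the unique most probable class under $P+\delta\mathbf e_y$. This contradicts Fisher consistency. □

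**Proof of Theorem 2:** Apply Lemma A.1 with $S$ the set of all classes and $\mathbf f^\circ=\mathbf 0$. No nonconstant affine function in (2.5) vanishes at $\mathbf 0$, so $V(\cdot,y)$ is affine near $\mathbf 0$. By symmetry its linear part is $-\eta f_y$, with $\eta$ independent of $y$. For $P=\mathbf e_y$, averaging a minimizer over the permutations fixing $y$ gives a minimizer $u\mathbf c_y$. Consistency implies that $u>0$ and that $\mathbf 0$ is not a minimizer. By convexity, $\eta>0$.

Now let $s\le m$, and let $\mathbf d$ equal $1/s$ on $S$ and $-1/(k-s)$ elsewhere. Put $\phi(u)=V(u\mathbf d,y)$ and $\chi(u)=V(u\mathbf d,j)$ for some $j\notin S$. These functions are nonnegative, convex, and piecewise linear, with $\phi'(0)=-\eta/s$ and $\chi'(0)=\eta/(k-s)$. Let $u_1>0$ be the smallest minimizer of $\phi$. The jumps of $\phi'$ in $(0,u_1]$ total at least $\eta/s$.

Term $l$ of (2.5) contributes at most one jump, of size $|\sum_ja_{lj}d_j|$. If its coefficients vanish on $S$, this size is $|\sum_ja_{lj}|/(k-s)$. It therefore suffices to show that every term contributing a jump in $(0,u_1]$ has coefficients vanishing on $S$. For $s=1$ this holds because $a_{ly}=0$.

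Let $s\ge2$, and let $u\in(0,u_1]$ be a kink of $\phi$. The left derivatives satisfy $-\eta/s\le\phi'_-(u)<0$ and $\chi'_-(u)\ge\eta/(k-s)$. Hence

$$\tau_0=\frac{-s\phi'_-(u)}{(k-s)\chi'_-(u)}\in(0,1].$$

The $G$-invariant vectors are the multiples of $\mathbf d$, and on them the risk in Lemma A.1 is $s\phi+\tau(k-s)\chi$. For $\tau=\tau_0$, its left derivative at $u$ is zero and its right derivative is positive. For slightly smaller $\tau$, the left derivative is negative and the right derivative is still positive. Since averaging over $G$ does not increase the risk, $u\mathbf d$ is then the only $G$-invariant minimizer of $R_P$. Lemma A.1 completes the proof. □

From now on, put $\mathbf q=(\mathbf 1+\mathbf f)/k$, $q(T)=\sum_{j\in T}q_j$, and $v(\mathbf q,y)=V(\mathbf f,y)/k$. Then $\sum_jq_j=1$, the code $\mathbf c_j$ becomes $\mathbf e_j$, and (2.3) becomes

$$v_{\boldsymbol\theta}(\mathbf q,y)=1-q_y+\sum_{\emptyset\ne T\not\ni y}\omega_{|T|}[-q(T)]_+,\qquad\omega_t=\theta_t\Big/\binom{m-1}{t-1}. \tag{A.1}$$

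If $|S|=s\ge1$ and $j\notin S$, then

$$\sum_{T:\ j\in T\subseteq S^c}\omega_{|T|}=\sum_t\theta_t\binom{m-s}{t-1}\Big/\binom{m-1}{t-1}=A_s. \tag{A.2}$$

**Proof of Theorem 1:** For a pooled loss, $\eta=1$ and the left side of (2.6) equals $A_s$ by (A.2). Necessity thus follows from Theorem 2.

Conversely, assume (2.4). For $1\le|S|=s\le m$, keep only the sets $T\subseteq S^c$ in (A.1). Subadditivity of $[\cdot]_+$ and (A.2) give

$$\sum_{y\in S}v_{\boldsymbol\theta}(\mathbf q,y)\ge s-1+q(S^c)+sA_s[-q(S^c)]_+\ge s-1. \tag{A.3}$$

The bound $s-1$ also holds for $s=k$, directly from (A.1). For a probability vector $P$, let $S_\tau=\{y:P_y>\tau\}$. Then

$$\sum_yP_yv_{\boldsymbol\theta}(\mathbf q,y)-(1-\max P)=\int_0^{\max P}\Big\{\sum_{y\in S_\tau}v_{\boldsymbol\theta}(\mathbf q,y)-|S_\tau|+1\Big\}\,d\tau\ge0. \tag{A.4}$$

Equality holds at $\mathbf q=\mathbf e_j$ whenever $P_j=\max P$.

If $j$ is the unique most probable class, then $S_\tau=\{j\}$ on an interval, so every minimizer has $v_{\boldsymbol\theta}(\mathbf q,j)=0$. Applying (2.2) to the normalized weights $\boldsymbol\theta/A_1$ gives

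$$v_{\boldsymbol\theta}(\mathbf q,j)\ge v_{\boldsymbol\theta/A_1}(\mathbf q,j)\ge(\theta_1/A_1)\sum_{i\ne j}[q_i]_+,$$

and $\theta_1=A_m>0$. Hence $q_i\le0$ for $i\ne j$ and $q_j\ge1$, which proves consistency. □

Part (ii) of the next lemma is a case of a general regret bound of Tan and Zhang (2022). We include a short proof.

**Lemma A.2.** *Suppose that (2.4) holds and $\sum_t\theta_t=1$.*

*(i) If $q_j\ge q_y$ for some $j\ne y$, then $v_{\boldsymbol\theta}(\mathbf q,y)\ge1/2$.*

*(ii) $\operatorname{Err}(\mathbf f)-\operatorname{Err}^*\le EV_{\boldsymbol\theta}(\mathbf f(\mathbf X),Y)-k\operatorname{Err}^*$.*

**Proof:** By (2.2), the loss is a symmetric nondecreasing function of the wrong-class scores. So $q_j\ge q_y$ implies $v_{\boldsymbol\theta}(\mathbf q,j)\le v_{\boldsymbol\theta}(\mathbf q,y)$. Part (i) follows from (A.3) with $S=\{j,y\}$.

For (ii), let $j$ be the predicted class and let $S\not\ni j$ have $s\ge1$ elements. Applying (A.3) to $S\cup\{j\}$ gives

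$$\sum_{y\in S}v_{\boldsymbol\theta}(\mathbf q,y)\ge\frac{s^2}{s+1}\ge s-1+\frac1k.$$

The integrand in (A.4) is therefore at least $1/k$ for $P_j\le\tau<\max P$. Multiply by $k$ and integrate over $\mathbf X$. □

**Proof of Theorem 3:** We use the following identity of Kac (1954); see also Spitzer (1956). If $B_0=0,B_1,\dots,B_p$ are the partial sums of $p$ fixed real numbers in uniformly random order, then

$$E\max_{0\le t\le p}B_t=\sum_{t=1}^p\frac{E[B_t]_+}{t}.$$

Applied to $x_j=1+f_j$, $j\ne y$, this is (i).

Reversing the order changes $\max_tB_t$ into $B_m-\min_tB_t$. Consequently,

$$2V_*=B_m+E\big(\max_tB_t-\min_tB_t\big)\le B_m+\max\Big(\sum_j[x_j]_+,\sum_j[-x_j]_+\Big)=[B_m]_++\sum_j[x_j]_+.$$

The right side is $2W_{1/2}$. Since $[B_m]_+\le\sum_j[x_j]_+$, the loss $W_\gamma$ is nonincreasing in $\gamma$. This proves (ii).

For (iii), let $\mathbf z$ sum to zero. List its wrong-class entries in random order, followed by $z_y$. By (i), $V_*(\mathbf f+\mathbf z,y)-V_*(\mathbf f,y)$ is at most the expected range of the partial sums of this list. The total is zero, so the range is unchanged by cyclic shifts. We may thus use a uniformly random order of all $k$ entries, for which $EB_t^2=t(k-t)\|\mathbf z\|^2/(km)$. By Kac's identity for $\mathbf z$ and $-\mathbf z$, the expected range is

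$$\sum_{t=1}^m\frac{E|B_t|}t\le\frac{\|\mathbf z\|}{\sqrt{km}}\sum_{t=1}^mg(t),\qquad g(t)=\sqrt{\frac{k-t}t}.$$

The function $g$ is decreasing, with $\int_0^kg=k\pi/2$, $\int_0^1g\ge2\sqrt m$, and $g(1)=\sqrt m$. Hence $\sum_tg(t)\le k\pi/2-\sqrt m\le(\pi/2)\sqrt{km}$, where the last step uses $k-\sqrt{km}<0.6$.

Finally, let $\mathbf z$ have $p=\lfloor m/2\rfloor$ wrong-class entries equal to 1, another $p$ equal to $-1$, and all other entries zero. Then $W_\gamma(u\mathbf z,y)\ge(1-\gamma)pu$ for $u>0$. Letting $u\to\infty$ shows that the Lipschitz constant is at least $(1-\gamma)\sqrt{p/2}\ge\sqrt{k-2}/4$. □

**Proof of Theorem 4:** We adapt the leave-one-out argument of Bousquet and Elisseeff (2002) and Zhang (2003). Add an independent observation $n+1$ with its own sets. Write $\ell_i(\mathbf f)=L_i(\mathbf f(\mathbf x_i))$ and $Q=\sum_{i=1}^{n+1}\ell_i+(n\lambda/2)\|\cdot\|_{\mathcal H}^2$. Let $\tilde{\mathbf f}$ minimize $Q$ and let $\mathbf f^{(i)}$ minimize $Q-\ell_i$. The vector

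$$\mathbf g_i=\frac\zeta k\sum_{l=1}^k\mathbf h_{il}\,I\big\{\sqrt{t_{il}}+\mathbf h_{il}^T\mathbf f^{(i)}(\mathbf x_i)>0\big\}$$

is a subgradient of $L_i$ at $\mathbf f^{(i)}(\mathbf x_i)$. Adding the strong convexity inequalities for $Q$ and $Q-\ell_i$, and then using this subgradient, gives

$$n\lambda\|\mathbf f^{(i)}-\tilde{\mathbf f}\|_{\mathcal H}^2\le\ell_i(\mathbf f^{(i)})-\ell_i(\tilde{\mathbf f})\le\kappa\|\mathbf g_i\|\,\|\mathbf f^{(i)}-\tilde{\mathbf f}\|_{\mathcal H}.$$

The middle expression is therefore at most $\kappa^2\|\mathbf g_i\|^2/(n\lambda)$.

Condition on everything except the sets of observation $i$, on which $\mathbf f^{(i)}$ does not depend. Then $\mathbf g_i$ is an average of $k$ iid vectors of norm at most $\zeta$. Its mean sums to zero and is a subgradient of $V_*(\cdot,y_i)$. By Theorem 3(iii), $E\|\mathbf g_i\|^2\le\pi^2/4+\zeta^2/k<7$.

Each $E\ell_i(\mathbf f^{(i)})$ equals $EV_*(\hat{\mathbf f}(\mathbf X),Y)$, and $\sum_i\ell_i(\tilde{\mathbf f})\le Q(\mathbf f)$ for any fixed $\mathbf f\in\mathcal H$. Averaging over $i$ yields

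$$EV_*(\hat{\mathbf f}(\mathbf X),Y)\le EV_*(\mathbf f(\mathbf X),Y)+\frac\lambda2\|\mathbf f\|_{\mathcal H}^2+\frac{7\kappa^2}{n\lambda}.$$

Now apply Lemma A.2(ii) and Theorem 3(ii). □

The proof of Theorem 5 needs two more lemmas. The first reduces general hinge losses to pooled ones.

**Lemma A.3.** *Let $V$ be a symmetric direct hinge loss. After adding a constant and multiplying by a positive constant, $V\ge V_{\boldsymbol\theta}$ for some $\boldsymbol\theta$ satisfying (2.4), with equality at the class codes.*

**Proof:** By symmetry, $v(\mathbf e_j,y)$ depends only on whether $j=y$. By directness it is strictly smaller when $j=y$. Normalize so that $v(\mathbf e_j,y)=I(j\ne y)$. The minimal conditional risk of $v$ is then $1-\max P$.

Every affine function on $\{\sum_jq_j=1\}$ has the form $\mathbf a^T\mathbf q$. For uniform $P$, all the $\mathbf e_j$ are minimizers, so the risk is constant on the probability simplex. Each hinge is therefore affine on the simplex, which means that $\mathbf a\ge\mathbf 0$ or $\mathbf a\le\mathbf 0$. Fix $y$. Using $[x]_+=x+[-x]_+$, and identifying the affine part from its values at the $\mathbf e_j$, we obtain

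$$v(\mathbf q,y)=1-q_y+\sum_l[-\mathbf a_l^T\mathbf q]_+,\qquad\mathbf a_l\ge\mathbf 0.$$

Let $m\theta_t$ be the sum of $\|\mathbf a_l\|_1$ over the terms with $a_{ly}=0$ and exactly $t$ nonzero coefficients. Drop the other terms, and average over the permutations fixing $y$. Conditional on its support $T$, a randomly permuted $\mathbf a_l$ has mean $\|\mathbf a_l\|_1\mathbf 1_T/t$. Jensen's inequality gives

$$v(\mathbf q,y)\ge1-q_y+m\sum_t\theta_t\operatorname{Ave}_t[-q(T)/t]_+=v_{\boldsymbol\theta}(\mathbf q,y).$$

By symmetry this holds for every label. Equality at the codes is clear.

To verify (2.4), take $S\ni y$ of size $s\le m$. Let $\mathbf q$ equal $-\delta$ off $S$ and $\{1+(k-s)\delta\}/s$ on $S$. For small $\delta>0$, only terms with $\mathbf a_l$ vanishing on $S$ can be positive, so

$$v(\mathbf q,y)=1-\frac1s-\frac{(k-s)\delta}s+\delta\sum_{l:\ \mathbf a_l=\mathbf 0\text{ on }S}\|\mathbf a_l\|_1.$$

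By symmetry this is the risk under the uniform distribution on $S$, so it is at least $1-1/s$. The last sum is therefore at least $(k-s)/s$. Its average over all such $S$ is

$$m\sum_t\theta_t\binom{m-t}{s-1}\Big/\binom m{s-1}=(k-s)A_s.$$

Hence $A_s\ge1/s$. □

In the remainder, $Z$ is standard normal, $D=2/\epsilon$, $\nu=m\sigma^2$, $u_t=1-t/m$, and

$$\psi(u)=E\Big[\sqrt{\frac{\nu u}{1-u}}\,Z-D\Big]_+,\qquad0<u<1.$$

The function $\psi$ is increasing, and

$$\psi(u)\ge\sqrt{\frac{\nu u}{2\pi(1-u)}}-D. \tag{A.5}$$

**Lemma A.4.** *Suppose that $m\ge2/\epsilon$, that $\boldsymbol\theta$ satisfies (2.4), and that*

$$\sum_{t=1}^{m-1}\theta_tu_t\psi(u_t)\ge1. \tag{A.6}$$

*Then every Fisher consistent loss $V\ge V_{\boldsymbol\theta}$ that agrees with $V_{\boldsymbol\theta}$ at the class codes collapses.*

**Proof:** We show that $Ev_{\boldsymbol\theta}(\mathbf q(\mathbf X),Y)\ge1-\epsilon$ for every affine $\mathbf q$. This suffices, because the constant $\mathbf q=\mathbf e_k$ has risk $1-\epsilon$ and zero penalty. Every solution of (4.2) must then be constant and minimize the conditional risk at the prior probabilities. Class $k$ has the unique largest prior, so it is predicted.

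The coordinate mean $\bar X$ is independent of $(Y,\mathbf X-\bar X\mathbf 1)$. By Jensen's inequality, replacing $\bar X$ by its expectation does not increase the risk. Neither does averaging over simultaneous permutations of the first $m$ labels and the input coordinates. We may therefore assume that

$$q_j=\beta/m+\rho(X_j-\bar X)\quad(j\le m),\qquad q_k=1-\beta.$$

On class $k$ the loss is at least $[\beta]_+$. On a class $y\le m$, the mean of $q_y$ is $\beta/m+\rho(1-1/m)$. Let $\Pi$ be the expected contribution to (A.1), given $Y=y$, of the sets $T$ containing neither $y$ nor $k$. Since $1/m\le\epsilon/2$,

$$Ev_{\boldsymbol\theta}-(1-\epsilon)\ge\frac\epsilon2[\beta]_++(1-\epsilon)(\Pi-[\rho]_+).$$

This is nonnegative if $\rho\le0$ or $\beta\ge D\rho$.

Suppose that $\rho>0$ and $\beta<D\rho$. For a set $T$ of size $t$ as above, the conditional distribution of $-q(T)$ is that of

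$$\frac tm\Big\{\rho-\beta+\rho\sqrt{\frac{\nu u_t}{1-u_t}}\,Z\Big\}.$$

There are $\binom{m-1}t$ such sets, and $\omega_t\binom{m-1}t\,t/m=\theta_tu_t$. Hence $\Pi\ge\rho\sum_t\theta_tu_t\psi(u_t)\ge\rho$, as required. □

**Proof of Theorem 5(i):** Rescaling a loss only rescales $\lambda$. By Lemmas A.3 and A.4, it suffices to verify (A.6) for each row, taking $C_0$ and $k_0$ large.

*First row.* We have $\theta_1u_1\ge1/4$. By (A.5), $\psi(u_1)\ge\sigma\sqrt{m(m-1)/(2\pi)}-D$, which is at least 4 when $\sigma\ge C_0/k$.

*Second row.* The inequality $A_2\ge1/2$ gives $\sum_t\theta_tu_t\ge(m-1)/(2m)\ge1/4$. As $\sum_t\theta_t=1$, the terms with $u_t<1/8$ contribute at most $1/8$. So the sum in (A.6) is at least $\psi(1/8)/8$. By (A.5), this is at least 1 when $\sigma\ge C_0/\sqrt k$.

*Third row.* We use (2.4) only for $s=r$. For large $k$ we have $4\le r\le k/2$, and

$$\binom{m-t}{r-1}\Big/\binom{m-1}{r-1}=\frac m{k-r}\binom{m-t}{r-1}\Big/\binom m{r-1}\le2u_t^{r-1}I\Big(u_t\ge\frac{r-1}m\Big).$$

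Since $rA_r\ge1$, (A.6) will follow from

$$\psi(u)\ge2ru^{r-2}\qquad\text{for }(r-1)/m\le u<1. \tag{A.7}$$

The assumption on $\sigma$ gives $\nu\ge C_0^2r/4$. Take $C_0\ge8(D+2)$.

If $u\ge1/2$, put $x=1-u$. By (A.5), $\psi(u)\ge\sqrt{\nu/(4\pi x)}-D\ge2\sqrt{r/x}$. Also $u^{r-2}\le e^{-rx/2}\le(rx)^{-1/2}$. Together these give (A.7).

If $(r-1)/m\le u\le1/2$, we use the bound $P(Z\ge z)\ge(2\pi)^{-1/2}e^{-(z+1)^2/2}\ge e^{-z^2}/7$ for $z\ge0$. It gives

$$\psi(u)\ge P\big(\sqrt{\nu u}\,Z\ge D+1\big)\ge\frac17\exp\Big\{-\frac{(D+1)^2}{\nu u}\Big\}.$$

The function $u\log(1/u)$ is concave. Checking the two endpoints shows that it is at least $r\log k/(4k)$ on this interval when $k$ is large. Since $r^3\log k\ge k$,

$$\nu u\cdot\frac r2\log\frac1u\ge\frac{C_0^2r^3\log k}{32k}\ge(D+1)^2.$$

Hence $\psi(u)\ge u^{r/2}/7$. This is at least $2ru^{r-2}$ as soon as $2^{r/2-2}\ge14r$, which holds for large $k$. So (A.7) holds in both cases. □

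**Proof of Theorem 5(ii):** We first check that $V_\dagger$ is direct. Put $t_0=\lceil m/r\rceil$. For large $k$, (4.3) is the pooled loss with $\theta_t=2/m$ for $t\le t_0$, with $\omega_t=1$ for $t\ge k-r$, and with all other weights zero. For $s\le r$, the set $T=S^c$ in (A.2) gives $A_s\ge1$. For $s>r$, the small pools give

$$A_s\ge\frac2s\Big\{1-\binom{m-t_0}s\Big/\binom ms\Big\}\ge\frac2s\{1-(1-1/r)^s\}\ge\frac1s.$$

Theorem 1 applies.

Each loss in the last column of Table 1 has $v\ge1/2$ at misclassified points. For $W_\gamma$ and $V_*$ this is Lemma A.2(i). For $V_\dagger$, suppose that $q_j\ge q_y$ with $j\ne y$. The term $S=\{y,j\}$ gives

$$v\ge1-q_y+[q_y+q_j-1]_+=\max(1-q_y,q_j)\ge1/2.$$

It now suffices to find one affine $\mathbf q$ with $Ev\le5\epsilon/4$. Indeed, the objective in (4.2) is coercive because $v\ge[1-q_y]_+$, so solutions exist. For small $\lambda$, every solution then has $Ev\le3\epsilon/2$ and hence error at most $3\epsilon$.

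Take $c_0=\epsilon/48$. For $\delta\in[0,1)$, use the comparison function

$$q_j=1/m+(1-\delta)(X_j-\bar X)\quad(j\le m),\qquad q_k=0.$$

Then $E(1-q_Y)\le\epsilon+\delta$. Given $Y$, each $q_j$ with $j\le m$ has mean at least $\delta/m$, and $q(T)$ is normal with variance at most $\sigma^2\min(|T|,k-|T|)$. In particular $E([-q(T)]_+\mid Y)\le\sigma\sqrt{|T|}/2$. The pools of size $t$ therefore contribute at most $m\sigma\theta_t/(2\sqrt t)$ to the expectation of (A.1).

For the first two rows take $\delta=0$. The pools contribute at most $m\sigma/2\le c_0$ in total for $W_\gamma$, and at most $\sigma\sqrt m\le c_0$ for $V_*$. In both cases $Ev\le\epsilon+c_0\le5\epsilon/4$.

For the third row take $\delta=8c_0$. The assumption on $\sigma$ gives

$$\sigma^2k/r\le c_0^2,\qquad\sigma^2r^2\log k\le4c_0^2.$$

The small pools contribute at most $2\sigma\sqrt{t_0}\le2\sigma\sqrt{2k/r}\le3c_0$. For a large pool $T=S^c$, the conditional mean of $q(T)$ is at least $\delta(m-r)/m\ge\delta/2$, and its conditional variance is at most $\sigma^2r$. Since $E[aZ-b]_+\le ae^{-b^2/(2a^2)}$ for $a,b>0$,

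$$E([-q(T)]_+\mid Y)\le\sigma\sqrt r\exp\Big(-\frac{\delta^2}{8\sigma^2r}\Big)\le2c_0k^{-2r}.$$

There are at most $k^{r-1}$ large pools for each label, so together they contribute at most $c_0$. Thus $Ev\le\epsilon+12c_0=5\epsilon/4$. □

## REFERENCES

Bousquet, O., and Elisseeff, A. (2002), "Stability and Generalization," *Journal of Machine Learning Research*, 2, 499–526.

Crammer, K., and Singer, Y. (2001), "On the Algorithmic Implementation of Multiclass Kernel-Based Vector Machines," *Journal of Machine Learning Research*, 2, 265–292.

Doğan, Ü., Glasmachers, T., and Igel, C. (2016), "A Unified View on Multi-Class Support Vector Classification," *Journal of Machine Learning Research*, 17 (45), 1–32.

Duchi, J., Khosravi, K., and Ruan, F. (2018), "Multiclass Classification, Information, Divergence and Surrogate Risk," *The Annals of Statistics*, 46, 3246–3275.

Fathony, R., Liu, A., Asif, K., and Ziebart, B. (2016), "Adversarial Multiclass Classification: A Risk Minimization Perspective," in *Advances in Neural Information Processing Systems*, 29.

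Finocchiaro, J., Frongillo, R., and Waggoner, B. (2019), "An Embedding Framework for Consistent Polyhedral Surrogates," in *Advances in Neural Information Processing Systems*, 32.

Kac, M. (1954), "Toeplitz Matrices, Translation Kernels and a Related Problem in Probability Theory," *Duke Mathematical Journal*, 21, 501–509.

Lee, Y., Lin, Y., and Wahba, G. (2004), "Multicategory Support Vector Machines: Theory and Application to the Classification of Microarray Data and Satellite Radiance Data," *Journal of the American Statistical Association*, 99, 67–81.

Lin, Y. (2004), "A Note on Margin-Based Loss Functions in Classification," *Statistics and Probability Letters*, 68, 73–82.

Liu, Y. (2007), "Fisher Consistency of Multicategory Support Vector Machines," *Proceedings of Machine Learning Research*, 2, 291–298.

Liu, Y., and Yuan, M. (2011), "Reinforced Multicategory Support Vector Machines," *Journal of Computational and Graphical Statistics*, 20, 901–919.

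Nowak-Vila, A., Rudi, A., and Bach, F. (2022), "On the Consistency of Max-Margin Losses," in *Proceedings of the 25th International Conference on Artificial Intelligence and Statistics*.

Spitzer, F. (1956), "A Combinatorial Lemma and Its Application to Probability Theory," *Transactions of the American Mathematical Society*, 82, 323–339.

Tan, Z., and Zhang, X. (2022), "On Loss Functions and Regret Bounds for Multi-Category Classification," *IEEE Transactions on Information Theory*, 68, 5295–5313.

Weston, J., and Watkins, C. (1999), "Support Vector Machines for Multi-Class Pattern Recognition," in *Proceedings of the 7th European Symposium on Artificial Neural Networks*, pp. 219–224.

Zhang, C., Liu, Y., Wang, J., and Zhu, H. (2016), "Reinforced Angle-Based Multicategory Support Vector Machines," *Journal of Computational and Graphical Statistics*, 25, 806–825.

Zhang, T. (2003), "Leave-One-Out Bounds for Kernel Methods," *Neural Computation*, 15, 1397–1437.
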